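# On the Index Rule for Bandit Problems with Interacting Projects

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We consider discounted bandit problems with independent Markov projects and arbitrary step durations. The running and retirement rewards are nondecreasing functions of the set of completed projects, and retiring is worth at least as much as keeping the current running reward. We prove that an index rule is optimal for all projects if and only if one is optimal for deterministic jobs, and if and only if a generalization of Whittle's formula is exact. Three explicit characterizations follow. With a positive retirement reward alone, its logarithm must have the gross substitutes property. With a running reward alone, assumed strictly increasing or submodular, a condition on triples of projects is decisive. When retirement adds a constant bonus, one index serves for every bonus exactly when the running reward is, up to a constant, a positive combination of the rank functions of a flag matroid.**

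## I. The Main Result

The discounted multiarmed bandit problem is solved by the index rule of Gittins [1]. Tsitsiklis [2] reached this rule by proving an inequality for the value function, deducing that writeoff policies are optimal, and appealing to Whittle's product formula [3]. That argument takes the worth of a project to be unaffected by the outcomes of the others. Here the rewards may depend on the whole set of completed projects, and we determine when the index rule survives. Theorem 1 gives the general criterion, Sections II–IV give explicit conditions, and Section V discusses earlier work.

Each of the projects $1,\dots,N$ has a countable state space with a distinguished state $*$, in which the project is *completed*. This state need not be reachable. A step of work on project $i$ in state $x_i\ne *$ discounts the future by a factor $\alpha_i=\alpha_i(x_i)\ge0$, which reflects the duration of the step. These factors are bounded away from 1. The project then moves to a random state $\tilde x_i$ whose law depends only on $x_i$, while the other projects are frozen.

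Let $S=S(x)$ be the set of completed projects in the joint state $x$, and write $S+i$ for $S\cup\{i\}$. During work, a reward accrues at a rate that would be worth $R(S)$ if it continued forever. Retirement ends the process with a payment $M(S)$. We assume throughout that *$R$ and $M$ are nondecreasing set functions and $M\ge R$*. The optimal reward $V$ is the unique bounded solution of

$$V(x)=\max\Big\{M(S),\ \max_{i\notin S}T_iV(x)\Big\},\qquad T_iV(x)=(1-\alpha_i)R(S)+\alpha_iE[V(\tilde x_i,x_{-i})].\tag{1}$$

An action is *optimal* if it attains the maximum in (1). Since the right-hand side is a monotone contraction, a policy that takes only such actions is optimal. For the same reason, any bounded $G$ with $G\ge M$ and $G\ge T_iG$ for all unfinished $i$ satisfies $G\ge V$ [4].

An *index rule* attaches a real number to each unfinished project $i$. This number may depend in any way on $R$, $M$, $S$, $i$, and the data and state of project $i$, but not on the data or states of the other projects. The rule retires if no number is positive. Otherwise it works on a project with the largest number, taking the lowest label in a tie. We say that $(R,M)$ *admits an index rule* if one such rule takes optimal actions for all projects and all states.

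For $0\le m\le1$, define the single-project value $\phi_i$ by $\phi_i(*,m)=1$ and

$$\phi_i(x_i,m)=\max\{m,\ \alpha_iE[\phi_i(\tilde x_i,m)]\},\qquad x_i\ne *.\tag{2}$$

The Gittins index is $\nu_i=\nu_i(x_i)=\min\{m:\phi_i(x_i,m)=m\}$, and $\nu_i\le\alpha_i<1$ for an unfinished project. Successive approximation shows that $\phi_i$ is convex and nondecreasing in $m$, with slope at most 1 and $\phi_i(x_i,1)=1$. Its right derivative is therefore the distribution function of a random variable $Y_i=Y_i(x_i)$ with

$$\phi_i(x_i,m)=E[\max\{m,Y_i\}],\qquad 0\le Y_i\le\nu_i,\qquad Y_i(*)=1.\tag{3}$$

A *job* with factor $y_i\in[0,1)$ is a project that is surely completed in one step, with $\alpha_i=y_i$. Start from $S_0=S$, do the jobs $i_1,\dots,i_n$ in this order, and retire. With $S_l=S_{l-1}+i_l$, this schedule yields

$$R(S)+\sum_{l=1}^ny_{i_1}\cdots y_{i_l}[R(S_l)-R(S_{l-1})]+y_{i_1}\cdots y_{i_n}[M(S_n)-R(S_n)].\tag{4}$$

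Let $\Psi(S,y)$ be the maximum of (4) over all schedules, including the empty one. We use this definition for all factors in $[0,1]$. A job with factor 1 takes no time, and by monotonicity it may as well be done at once. Thus

$$\Psi(S,y)=\Psi(S+i,y)\quad\text{if }y_i=1.\tag{5}$$

Job $i$ is optimal at $y$ when $\Psi(S,y)=(1-y_i)R(S)+y_i\Psi(S+i,y)$. We call project $i$ *dominant* at $(S,\nu)$ if job $i$ is optimal at every $y\le\nu$ with $y_i=\nu_i$. We call retirement dominant if $\Psi(S,\nu)=M(S)$, in which case it is optimal at every $y\le\nu$. Finally, taking the $Y_i(x_i)$ to be independent, put

$$W(x)=E[\Psi(S,Y)].$$

*Theorem 1:* We always have $V\le W$. For given $R$ and $M$, the following are equivalent.

a) The pair $(R,M)$ admits an index rule.

b) Some index rule is optimal whenever all projects are jobs.

c) For every $S$ and every $\nu$ with components in $[0,1)$, some action is dominant.

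d) For all projects, $V=W$.

e) Some function of $S$ and $(\nu_i)_{i\notin S}$ alone selects an optimal action for all projects.

When these hold, every action that is dominant at the current Gittins indices is optimal.

The proof rests on a lemma about one project.

*Lemma 1:* Let $h$ be the maximum on $[0,1]$ of finitely many affine functions with nonnegative coefficients. Then $h(t)-th(1)$ is nonnegative and nonincreasing in $t$. Moreover, for $x_i\ne *$,

$$E[h(Y_i(x_i))]\ge\alpha_iE[h(Y_i(\tilde x_i))],$$

with equality if and only if $h(\nu_i)=\nu_ih(1)$.

*Proof:* Since $h$ is convex, nondecreasing, and piecewise linear, it can be written as $h(t)=c_0+\sum_lc_l\max\{t,m_l\}$, with $c_l>0$ and $0\le m_l<1$. Here $c_0$ is the intercept of the last piece, so $c_0\ge0$. The first assertion follows from

$$h(t)-th(1)=(1-t)c_0+\sum_lc_l(m_l-t)^+.\tag{6}$$

By (3), the two sides of the asserted inequality differ by

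$$(1-\alpha_i)c_0+\sum_lc_l\big(\phi_i(x_i,m_l)-\alpha_iE[\phi_i(\tilde x_i,m_l)]\big).\tag{7}$$

The expression in parentheses vanishes for $m_l<\nu_i$, by (2). It also vanishes for $m_l=\nu_i$, by continuity or, if $\nu_i=0$, by nonnegativity. For $m_l>\nu_i$ it is at least $(1-\alpha_i)(m_l-\nu_i)$, because $\phi_i(x_i,m_l)=m_l$ and all slopes are at most 1. Hence (7) is nonnegative, and it vanishes exactly when $c_0=0$ and every $m_l\le\nu_i$. By (6), this is the condition $h(\nu_i)=\nu_ih(1)$. ∎

*Proof of Theorem 1:* Fix $i\notin S$ and the factors $y_{-i}$ of the other jobs. By (4), Lemma 1 applies to $h(t)=\Psi(S,(t,y_{-i}))-R(S)$. By (5), job $i$ is optimal at $(t,y_{-i})$ exactly when $h(t)=th(1)$. This has two consequences. First, *an optimal job remains optimal when its own factor is raised*. Second, conditioning on $Y_{-i}$, and using (5) when $\tilde x_i=*$, we find that

$$W\ge T_iW,\quad\text{with equality iff job }i\text{ is almost surely optimal at }(\nu_i,Y_{-i}).\tag{8}$$

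Since also $W\ge M$, we obtain $V\le W$.

*c) implies d) and e).* Recall that $Y\le\nu$. If project $i$ is dominant, then $W=T_iW$ by (8). If retirement is dominant, then $W=M(S)$. Thus $W$ solves (1), so $W=V$ and dominant actions are optimal.

*c) implies a).* Fix $S$. Let $D_i$ and $D_0$ be the subsets of the closed unit cube on which project $i$ and retirement, respectively, are dominant. These sets are closed, so by c) they cover the cube.

For each integer $n$, construct a path from $(1,\dots,1)$ as follows. At a lattice point outside $D_0$, choose $i$ such that the point lies in $D_i$, and lower coordinate $i$ by $1/n$ at unit speed. This coordinate is positive, since otherwise $\Psi=R(S)\le M(S)$ and the point would lie in $D_0$. At the first lattice point in $D_0$, which is reached by time $N$, the path stops.

A subsequence of these paths converges uniformly on $[0,N]$ to a continuous nonincreasing path $\gamma$ with $\gamma(N)\in D_0$. If $\gamma(t)\notin D_i$, the approximating paths eventually avoid $D_i$ in a fixed neighborhood of time $t$. Hence $\gamma_i$ is constant near $t$.

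Let $\tau_i=\max\{t\le N:\gamma_i(t)\ge\nu_i\}$, and attach the number $N-\tau_i$ to project $i$. If all these numbers vanish, then $\nu\le\gamma(N)$ and retirement is dominant. Otherwise let $i$ have the largest number. Then $\gamma_i(\tau_i)=\nu_i$ and $\gamma_i$ is not constant near $\tau_i$, so $\gamma(\tau_i)\in D_i$. Since $\tau_j\ge\tau_i$ for all $j$, we have $\nu\le\gamma(\tau_i)$. Therefore $i$ is dominant at $\nu$, and the rule is optimal.

Clearly a) implies b). To finish, suppose that no action is dominant at some $(S,\nu)$. Then retirement is not optimal at $\nu$. Also, for each $i\notin S$ there is a vector $y^{(i)}\le\nu$, with $y^{(i)}_i=\nu_i$, at which job $i$ is not optimal. Let $F_j=\{y_j^{(i)}:i\notin S\}$, a finite set whose largest element is $\nu_j$.

*b) fails.* Suppose that an index rule is optimal for jobs. Among the pairs $(j,v)$ with $v\in F_j$, let $(i,v)$ be one to which the rule attaches the largest number, with the lowest label in a tie. This number is positive, because the rule does not retire at $\nu$. The rule therefore selects $i$ at $(v,y^{(i)}_{-i})$. Raising $v$ to $\nu_i$ shows that job $i$ is optimal at $y^{(i)}$, a contradiction.

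*d) fails.* Given $1>v_1>\dots>v_r\ge0$ and $0<b<1$, consider the following project. In stage $s<r$ its factor is $\alpha=b+(1-b)v_s$. It passes to stage $s+1$ with probability $b/\alpha$ and is completed otherwise. Stage $r$ is a job with factor $v_r$. Backward induction in (2) gives

$$\phi(s,m)=(1-b)\max\{m,v_s\}+b\,\phi(s+1,m),\qquad s<r.$$

In stage 1, therefore, the index is $v_1$ and $Y$ has support $\{v_1,\dots,v_r\}$.

Let each project $j\notin S$ be of this kind, with support $F_j$. Then $Y$ takes each of the values $\nu$ and $y^{(i)}$ with positive probability. Hence $W>M(S)$ and, by (8), $W>T_iW$ for every $i$. So $W$ does not solve (1).

*e) fails.* Suppose that such a function exists. Since it is optimal for jobs, it selects at $(S,\nu)$ some project $i$ rather than retirement. Put $y=y^{(i)}$. If $y_j=\nu_j$, let project $j$ be a job with this factor. Otherwise let it be the two-stage project above, with $(v_1,v_2)=(\nu_j,y_j)$. The Gittins indices are then $\nu$. Advancing each two-stage project once shows that

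$$V-R(S)\ge b^N[\Psi(S,y)-R(S)].$$

On the other hand,

$$V=T_iV\le T_iW=(1-y_i)R(S)+y_iE[\Psi(S+i,Y)].$$

As $b\to1$, we have $Y\to y$ in probability. The two bounds then show that job $i$ is optimal at $y$, a contradiction. ∎

The classical problem, with discount factor $\alpha$ and bounded rewards $r_i(x_i)$, is a special case. After an affine change of scale, its rewards lie in $[0,(1-\alpha)/2]$ and its retirement reward $M_0$ lies in $(0,1)$. Take $R=0$, $M(\emptyset)=M_0$, and $M(S)=1$ otherwise. Let a step have factor $\alpha+r_i$, complete the project with probability $r_i/(\alpha+r_i)$, and otherwise follow the original transition law. Then (1) is the classical equation, and d) reads

$$V=E[\max\{M_0,Y_1,\dots,Y_N\}]=1-\int_{M_0}^1\prod_i\frac{\partial\phi_i}{\partial m}(x_i,m)\,dm,$$

which is Whittle's formula.

## II. Writeoff Policies and Submodularity

For $i\notin S$, let $V^i$ be the optimal reward when work is allowed only on project $i$, and let $U^i$ be the optimal reward when work on $i$ is forbidden. We say that $(R,M)$ has the *writeoff property* if, for all projects and states, $V^i=M(S)$ implies $V=U^i$. In words, a project that is not worth pursuing alone can be discarded. We consider two cases:

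(I) $R=0$ and $M>0$, so that the whole reward is collected on retirement.

(II) $M=R+c$ for a constant $c>0$, so that on retirement one keeps the running reward and receives a bonus.

Define

$$a_i(S)=R(S+i)-R(S),\qquad t_i(S)=\frac{M(S)-R(S)}{M(S+i)-R(S)}\in(0,1].$$

Comparison of (1) with (2) gives $V^i=R(S)+[M(S+i)-R(S)]\,\phi_i(x_i,t_i(S))$. Thus $V^i=M(S)$ exactly when $\nu_i\le t_i(S)$.

A set function is *submodular* if its increments do not increase as the set grows. The thresholds $t_i(S)$ are nondecreasing in $S$ exactly when $\log M$ is submodular in case (I), and exactly when $R$ is submodular in case (II).

*Lemma 2:* Suppose that the thresholds are nondecreasing. Then $V\le U^iV^i/M(S)$ in case (I), and $V\le U^i+V^i-M(S)$ in case (II).

*Proof:* For any joint state, let $A=S\setminus\{i\}$. Let $U$ be the optimal reward when project $i$ is treated as unfinished and unavailable. Then $U\ge M(A)$, and $U$ does not depend on $x_i$. Put

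$$\begin{aligned}G&=Ug,&g&=E[\max\{1,Y_i/t_i(A)\}]&&\text{in case (I)},\\ G&=U+g,&g&=E[((a_i(A)+c)Y_i-c)^+]&&\text{in case (II)}.\end{aligned}$$

For $x_i\ne *$, the function $G$ is the asserted bound. For $x_i=*$, $g$ equals $M(A+i)/M(A)$ or $a_i(A)$, respectively. In every state, therefore, $G\ge M(S)$. Also, $g$ does not increase when $A$ grows.

Consider work on $j\ne i$. In case (I), $T_jG\le Ug$. In case (II), since $R(S)-R(A)\le g$,

$$T_jG\le U+(1-\alpha_j)[R(S)-R(A)]+\alpha_jg\le G.$$

Now consider work on $i$, and let $\tilde g$ be the value of $g$ after the step. In case (I), (2) and (3) give $\alpha_iE[\tilde g]\le g$, so $T_iG\le G$. In case (II) they give $\alpha_i(E[\tilde g]+c)\le g+c$, so

$$T_iG\le(1-\alpha_i)M(A)+\alpha_iU+g\le G.$$

It follows that $V\le G$. ∎

*Theorem 2:* The writeoff property holds in case (I) if and only if $\log M$ is submodular, and in case (II) if and only if $R$ is submodular. In both cases it is necessary for $(R,M)$ to admit an index rule.

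*Proof:* Sufficiency follows from Lemma 2 and $V\ge U^i$. Conversely, suppose that $t_j(S+i)<t_j(S)$. Take jobs with $y_i=t_i(S)$, $y_j=t_j(S)$, and all other factors zero. Either of the two jobs alone ties with retirement, while $i$ followed by $j$ is strictly better.

Lower both factors slightly. Each job alone is now strictly worse than retirement, and the pair is still strictly better. Hence $V^i=U^i=M(S)<V$. Furthermore, only $i$ or $j$ can be optimal, and neither is optimal once the factor of the other is set to zero. No action is dominant, and Theorem 1 applies. ∎

## III. The Index Rule for Retirement Rewards

In the classical problem the writeoff property leads to the index rule. With interacting projects, a further condition is needed.

We use the following known result [5], [6]. A real function $f$ on the subsets of a finite set has the *gross substitutes* property if and only if it is submodular and, for all $S$ and distinct $i,j,k\notin S$,

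$$f(S+i+j)+f(S+k)\le\max\{f(S+i+k)+f(S+j),\ f(S+j+k)+f(S+i)\}.\tag{9}$$

Such a function satisfies, for all sets $A,B$ and all $i\in A\setminus B$,

$$f(A)+f(B)\le\max\Big\{f(A-i)+f(B+i),\ \max_{j\in B\setminus A}[f(A-i+j)+f(B+i-j)]\Big\}.\tag{10}$$

*Theorem 3:* Let $R=0$ and $M>0$. Then $(R,M)$ admits an index rule if and only if $\log M$ has the gross substitutes property. In that case it is optimal to work on a project maximizing $\nu_iM(S+i)$ while this maximum exceeds $M(S)$, and to retire otherwise. Moreover,

$$V(x)=E\Big[\max_{T\cap S=\emptyset}M(S\cup T)\prod_{i\in T}Y_i\Big].$$

*Proof:* A schedule that does the jobs of $T$ yields $g(T)=M(S\cup T)\prod_{i\in T}y_i$, whatever their order. A job is optimal exactly when it belongs to a maximizer of $g$.

Suppose that $\log M$ has the gross substitutes property. If $g(i)\le g(\emptyset)$ for all $i$, submodularity shows that retirement is optimal. Otherwise, let $i$ maximize $g(i)$, and let $T$ be a maximizer of $g$ with $i\notin T$. Applying (10) to $S+i$ and $S\cup T$ gives

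$$g(i)g(T)\le\max\Big\{g(\emptyset)g(T+i),\ \max_{j\in T}g(j)g(T+i-j)\Big\}.$$

Hence $T+i$ or some $T+i-j$ is also a maximizer, and job $i$ is optimal. Lowering the other factors does not affect the conditions by which $i$ was chosen, so $i$ is dominant. Theorem 1 now gives the rule and the formula.

Conversely, suppose that $(R,M)$ admits an index rule. By Theorem 2, $\log M$ is submodular. Write $M_{ij}$ for $M(S+i+j)$, and so on, and suppose that (9) fails:

$$M_{ij}M_k>\max\{M_{ik}M_j,\ M_{jk}M_i\}.$$

Take $y_i=M_k/M_{ik}$ and $y_j=M_k/M_{jk}$, and give factor zero to all jobs other than $i,j,k$. The displayed inequality says that $g(ij)>\max\{g(i),g(j)\}$. Submodularity gives $g(i)\ge g(\emptyset)$ and

$$g(ij)\le y_iy_jM_{ijk}\le M_k.$$

We can therefore choose $y_k<1$ with $\max\{g(i),g(j)\}<g(k)<g(ij)$. Then $g(ik)=g(jk)=g(k)\ge g(ijk)$.

After $y_i$ and $y_j$ are lowered slightly, $\{i,j\}$ is the unique best set and $\{k\}$ is the unique second best. The optimal actions are $i$ and $j$, but setting either of their factors to zero leaves $k$ as the only optimal action. No action is dominant, contrary to Theorem 1. ∎

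For example, suppose that a product has several slots, and that completed project $i$, if installed in slot $s$, multiplies its value by $q_{is}\ge1$. Let $M(S)$ be the value under the best matching of projects to slots. Then $\log M$ is an assignment valuation, which has the gross substitutes property [7], so the index rule applies.

In contrast, take $M(S)=1+\sum_{i\in S}w_i$ with $w=(1,2,3)$. Its logarithm is submodular, but (9) fails because $16>\max\{15,12\}$. This problem has the writeoff property and admits no index rule.

## IV. The Index Rule for Running Rewards

We now take $M=R$, so that only the running reward matters. We assume that a project that adds nothing continues to add nothing:

$$a_i(S)=0\ \Longrightarrow\ a_i(T)=0\quad\text{for all }T\supseteq S\text{ with }i\notin T.\tag{11}$$

This holds if $R$ is strictly increasing, and also if $R$ is submodular.

For distinct $i,j,k\notin S$, we say that *$i$ demotes $j$ against $k$ at $S$* if

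$$a_j(S+i)\,a_k(S)<a_j(S)\,a_k(S+i),$$

that is, if completing $i$ lowers the ratio $a_j/a_k$.

*Theorem 4:* Let $M=R$ and assume (11). Then $(R,M)$ admits an index rule if and only if, whenever $i$ demotes $j$ against $k$ at $S$,

$$R(S+i)=R(S+j)\quad\text{and}\quad R(S+i+k)=R(S+j+k).\tag{12}$$

In that case an optimal rule is given by the indices

$$a_i(S)\,\frac{\nu_i}{1-\nu_i}.\tag{13}$$

*Proof:* Consider jobs with factors in $(0,1)$, and put $z_i=y_i/(1-y_i)$. Call $i$ a *leader* at $S$ if it maximizes $a_i(S)z_i$. By (4), we may restrict attention to schedules that do all the jobs. We will use the following *interchange formula*. If $i$ and $j$ are the first two jobs after a set $B$, the advantage of the order $i,j$ over the order $j,i$ is

$$(1-y_i)(1-y_j)[a_i(B)z_i-a_j(B)z_j].$$

*Necessity.* Let $i$ demote $j$ against $k$ at $S$. Then $a_j(S)>0$, and $a_k(S)>0$ by (11). Also $a_i(S)>0$, since otherwise (11) would imply that completing $i$ changes no increment.

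Give factor zero to all jobs except $i,j,k$. A dominant action must be one of these three jobs. It must also be a leader, as we see by setting either rival's factor to zero and applying the interchange formula. By Theorem 1, a unique leader is therefore optimal. By continuity, every leader is optimal.

Choose $a_i(S)z_i=a_j(S)z_j=1$, and let $a_k(S)z_k$ be slightly less than 1. At $S+i$, job $k$ is then the unique leader. Thus the order $(i,k,j)$ is strictly better than $(i,j,k)$, which has the same value as $(j,i,k)$. Since both $i$ and $j$ are optimal at $S$, the orders $(i,k,j)$ and $(j,k,i)$ have equal values.

These two values are affine in $y_k$ and agree on an interval, so they agree identically. Their constant terms give $a_i(S)y_i=a_j(S)y_j$. Together with $a_i(S)z_i=a_j(S)z_j$, this yields $y_i=y_j$ and $a_i(S)=a_j(S)$. The difference of the two values then reduces to

$$y_iy_k(1-y_i)[R(S+i+k)-R(S+j+k)],$$

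and (12) follows.

*Sufficiency.* We begin with an observation. Suppose that $a_l(B)<a_k(B)$ for every $l$ in a set $L$ of unfinished jobs. Then

$$a_l(B\cup L')<a_k(B\cup L')\quad\text{for all }L'\subset L,\ l\in L\setminus L'.\tag{14}$$

It is enough to check this when one job $h\in L$ is added. We have $a_k(B+h)\ge a_k(B)-a_h(B)>0$. Since $a_h(B)\ne a_k(B)$, condition (12) shows that $h$ does not demote $k$ against $l$. Hence

$$a_k(B)a_l(B+h)\le a_k(B+h)a_l(B)<a_k(B+h)a_k(B),$$

which proves (14).

We now show, by induction on the number of unfinished jobs, that every leader $i$ at $S$ is optimal. If $a_i(S)=0$, all present and future increments vanish and there is nothing to prove. Assume that $a_i(S)>0$, and let $j\ne i$. By the induction hypothesis, a best schedule starting with $j$ may continue with a leader at every step. Let it choose $i$ as soon as $i$ is a leader. It then has the form

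$$(j,k_1,\dots,k_r,i,\dots).$$

We claim that exchanging $i$ and $j$ does not lower its value. For $r=0$ this follows from the interchange formula.

Let $r\ge1$. Job $k_1$ has a strictly larger index than $i$ at $S+j$ but not at $S$, so $j$ demotes $i$ against $k_1$. By (12), $a_i(S)=a_j(S)$, and therefore $y_i\ge y_j$. Put

$$B_t=S\cup\{k_1,\dots,k_t\},\qquad H=\{h\notin S:y_h>y_i\}.$$

We will prove by induction on $t$ that

$$a_i(B_t\cup H')=a_j(B_t\cup H')\quad\text{for all }H'\subseteq H,\ 0\le t\le r.\tag{15}$$

With $H'=\emptyset$, this shows that the exchange leaves every increment in (4) unchanged. Since $y_i\ge y_j$, the exchange lowers none of the products in (4), and the claim follows.

For $t=0$, note that $a_h(S)<a_i(S)$ for all $h\in H$, because $i$ is a leader. Add the jobs of $H'$ one at a time. By (14), each of them, when added, has a smaller increment than the common increment of $i$ and $j$. By (12), it demotes neither of them against the other, so their increments remain equal.

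Suppose that (15) holds for $t-1$, and let $k=k_t$. If $k\in H$, then (15) holds for $t$ as well. Otherwise $y_k\le y_i$. At $B_{t-1}+j$, job $k$ is a leader and $i$ is not. The increment of $k$ there is thus strictly larger than those of $i$ and of all unfinished members of $H$. Fix $H'\subseteq H$ and put $B=B_{t-1}\cup H'$. By (14), $a_k(B+j)>a_i(B+j)$, that is,

$$R(B+j+k)>R(B+i+j).\tag{16}$$

We know that $a_i(B)=a_j(B)$. If this common value is zero, both increments vanish at $B+k$, by (11). Suppose that it is positive.

If $a_i(B+k)<a_j(B+k)$, then $k$ demotes $i$ against $j$, and (12) gives $R(B+j+k)=R(B+i+j)$. If $a_j(B+k)<a_i(B+k)$, then $k$ demotes $j$ against $i$, and (12) gives

$$R(B+j+k)<R(B+i+k)=R(B+i+j).$$

Both conclusions contradict (16). This proves (15), and so every leader is optimal.

A leader with a positive index remains a leader when the other factors are lowered. It is therefore dominant, zero factors being covered by continuity. If every index vanishes, (4) and (11) show that retirement is dominant. Theorem 1 completes the proof. ∎

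Condition (12) allows strong complementarities. Suppose that the component delivered by project $i$ functions with probability $p_i>0$, independently of the others. Let $R(S)$ be the expectation of any strictly increasing function of the number of functioning components. Then $a_i(S)/p_i$ does not depend on $i$, so no demotion occurs. It is optimal to rank the projects by $p_i\nu_i/(1-\nu_i)$.

On the other hand, let $R(S)=\max_{i\in S}w_i$, with $w=(1,2,3)$ and $R(\emptyset)=0$. Project 1 demotes 2 against 3, although $w_1\ne w_2$. Thus there is no index rule when the best prize found so far is used while the search goes on.

The classical index has one more property: it does not depend on the retirement reward. The running rewards that preserve this property can be listed completely, without assuming (11).

A *matroid rank function* is a submodular function that vanishes at $\emptyset$ and has increments in $\{0,1\}$. Rank functions $r_1,\dots,r_L$ form a *flag matroid* [8] if any element that raises $r_l$ at a set also raises $r_{l+1}$ at that set.

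*Theorem 5:* For a nondecreasing $R$, the following are equivalent.

a) There are indices, independent of $c$, with the following property for all projects and every $c>0$. When $M=R+c$, it is optimal to work on a project of largest index while that index exceeds $c$, and to retire otherwise.

b) For all $S$ and distinct $i,j\notin S$, we have $a_j(S+i)\le a_j(S)$, with equality whenever $a_i(S)\ne a_j(S)$.

c) $R=R(\emptyset)+\sum_{l=1}^L\lambda_lr_l$ for a flag matroid $r_1,\dots,r_L$ and positive numbers $\lambda_l$, where $L\ge0$.

When these hold, the indices (13) satisfy a).

*Proof:* *a) implies b).* By Theorem 2, $R$ is submodular. When all factors are zero, retirement is the only optimal action for every $c>0$, so jobs with factor zero have nonpositive indices. Doing a single job $i$ and then retiring gains

$$(1-y_i)(a_i(S)z_i-c)$$

over immediate retirement. By varying $c$, we see that the index of this job must be $a_i(S)z_i$ whenever that number is positive.

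Suppose that $a_j(S+i)<a_j(S)$, or equivalently that $a_i(S+j)<a_i(S)$. Choose $a_i(S)z_i=a_j(S)z_j=1$, with all other factors zero. Take $c<1$ so close to 1 that neither job is worth doing after the other. Starting with $i$ gains $(1-y_i)(1-c)$, and starting with $j$ gains $(1-y_j)(1-c)$. An arbitrarily small perturbation makes the rule choose either job, so the two gains are equal. Hence $y_i=y_j$ and $a_i(S)=a_j(S)$.

*b) implies a).* We first verify (12). If $i$ demotes $j$ against $k$ at $S$, submodularity gives $a_j(S+i)<a_j(S)$, and so $a_i(S)=a_j(S)$. It remains to show that $a_k(S+i)=a_k(S+j)$.

If $a_k(S)\ne a_i(S)$, both sides equal $a_k(S)$. Otherwise, the demotion says that $a_j(S+i)<a_k(S+i)$. Applying b) at $S+i$ gives

$$a_k(S+j)\ge a_k(S+i+j)=a_k(S+i)>a_j(S+i)=a_i(S+j).$$

Applying b) at $S+j$ then shows that the first inequality is an equality.

Now take jobs with positive factors. Adjoin $n$ auxiliary jobs, each with factor $1/2$ and constant increment $c$, and hence with index $c$. The enlarged reward still satisfies b), so it satisfies (11) and (12). By Theorem 4, when there is no bonus it is optimal to do leaders while their indices exceed $c$, then all the auxiliary jobs, and then the remaining jobs.

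Consider any initial schedule of original jobs, followed by the auxiliary block and the remaining jobs. As $n\to\infty$, its value tends to the value of the initial schedule followed by retirement with bonus $c$. The rule in a), with the indices (13), is therefore optimal for jobs. As before, its actions are dominant, and Theorem 1 makes it optimal for all projects.

*b) is equivalent to c).* Under b), the multisets $\{a_i(S),a_j(S+i)\}$ and $\{a_j(S),a_i(S+j)\}$ coincide. The multiset of increments met in building up a set is thus independent of the order. Let $\theta_1>\dots>\theta_L$ be the positive values taken by the increments, and put $\theta_{L+1}=0$. Let $r_l(S)$ count the increments of size at least $\theta_l$ met in building up $S$.

The increment of $r_l$ is the indicator of $a_i(S)\ge\theta_l$, which is nonincreasing in $S$ and nondecreasing in $l$. Hence the $r_l$ form a flag matroid, and c) holds with $\lambda_l=\theta_l-\theta_{l+1}$.

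Conversely, under c), $R$ is submodular and each positive increment equals some $\theta_l=\lambda_l+\dots+\lambda_L$. An increment is at least $\theta_l$ exactly when $r_l$ rises. The two multisets above therefore coincide, which gives b). ∎

As an application, consider a network that is kept connected by leasing lines at arbitrary nonnegative rents. Each project attempts to build a line that can then be used free of rent, and $R(S)$ is the rent saved. Let $r$ be the rank function of the graphic matroid, and let $E_\theta$ be the set of lines offered at rent at most $\theta$. The greedy construction of a minimum spanning tree gives

$$R(S)=\int_0^\infty[r(S\cup E_\theta)-r(E_\theta)]\,d\theta,$$

which has the form c). Each new line may change the worth of many others. Nevertheless, for arbitrary Markov projects, it is optimal to rank them by $\nu_i/(1-\nu_i)$ times the rent that line $i$ would save at present.

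## V. On the Relation to Earlier Work

The variables $Y_i$ and the method of verifying a candidate value function are not new. The distribution of $Y_i$ is the derivative in Whittle's formula [3]. It is closely related to Weber's prevailing charge [9] and to the surrogate values of Kleinberg, Waggoner, and Weyl [10]. Bounds analogous to $V\le W$ are known for controlled projects [11], [12]. Lemma 2 adapts the inequality of [2]. The path in the proof of Theorem 1 is suggested by descending clock auctions [10], [13].

The closest results are those of Singla [14] and of Gupta, Jiang, Scully, and Singla [15]. For undiscounted selection problems with additive costs, they convert a greedy algorithm for the deterministic problem into a stochastic policy with the same guarantee. Greedy maximization is exact for gross substitutes [7], so the sufficiency half of Theorem 3 is the discounted counterpart of a consequence of their work. Theorem 1 also covers rewards that depend on the order and timing of completions, and it supplies a converse that excludes every index rule.

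Particular forms of interaction were solved by Weitzman [16], for the best of several prizes, and by Nash [17], for multiplicative rewards. Converse results of a different scope are due to Olszewski and Weber [18], for reservation rules with boxes opened in one step, and to Rothkopf and Smith [19], for deterministic jobs with separate delay costs. A constant-ratio condition akin to the absence of demotions appears in the study of search games [20]. To our knowledge, the equivalences of Theorem 1 and the characterizations of Theorems 3–5 are new.

Our necessity statements use steps of arbitrary duration, and we do not assert them when all steps have one fixed discount factor. For pairs $(R,M)$ outside the cases of Theorems 3–5, condition c) of Theorem 1 remains necessary and sufficient, but we have not reduced it to explicit inequalities.
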